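# Second-order finite element error estimates for Riccati feedback stabilization of the viscous Burgers equation with rough initial data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the viscous Burgers equation on a convex polytope in $\mathbb R^d$, $d\le3$, stabilized around an arbitrary $H^2$ steady state by a localized Riccati feedback. It is discretized in space by linear elements on quasi-uniform meshes. Akram obtained errors $O(h^{2-\epsilon})$ for small, compatible $H^3$ data, assuming that the discrete closed loop is dissipative. We remove this assumption, which fails for localized controls and large decay rates. For data in the domain of attraction and in $\dot H^s$, with $s>0$ if $d\le2$ and $s\ge1/2$ if $d=3$, the state and control errors are $O(h^2)$ and decay at the prescribed exponential rate. An example shows that the threshold $1/2$ cannot be lowered. For $L^2$ data and times away from zero, we obtain every order below $2$ if $d\le2$ and every order below $1/2$ if $d=3$. If the reaction coefficient is non-negative, a modification of the feedback outside a small ball extends the estimates to data of any size.

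## 1. Introduction

The Burgers equation is a standard test case for the feedback control of viscous flows. Feedback laws are computed from discretized models, so one needs to know how well the discrete closed loop follows the continuous one on the whole time axis.

### 1.1. Model problem

Let $\Omega\subset\mathbb R^d$, $d\in\{1,2,3\}$, be a bounded convex polytope. Let $\mathcal O\subset\Omega$ be non-empty and open, and let $\chi$ denote multiplication by its indicator function. Fix $\eta>0$, $\nu_0\in\mathbb R$, $\mathbf v\in\mathbb R^d$ and $f_s\in L^2(\Omega)$, and write $\partial_v=\mathbf v\cdot\nabla$. The controlled equation is
$$y_t+y\,\partial_vy-\eta\Delta y+\nu_0y=f_s+\chi u\ \text{ in }\Omega\times(0,\infty),\qquad y|_{\partial\Omega}=0 .$$
Let $y_s\in H^2(\Omega)\cap H^1_0(\Omega)$ be a steady state for $u=0$. Then $z=y-y_s$ satisfies
$$z'=\mathcal Az-z\,\partial_vz+\chi u,\qquad \mathcal Az=\eta\Delta z-\partial_v(y_sz)-\nu_0z .$$

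Let $V_h\subset H^1_0(\Omega)$ be the space of continuous piecewise linear functions on a quasi-uniform simplicial mesh of size $h$, and let $\pi_h$ be the $L^2$ projection onto $V_h$. For feedback laws $u=\mathcal K(z)$ and $u_h=\mathcal K_h(z_h)$ vanishing outside $\mathcal O$, we compare
$$z'=\mathcal Az-z\,\partial_vz+\mathcal K(z),\qquad z(0)=z_0, \tag{1.1}$$
$$z_h'=\pi_h\big(\mathcal Az_h-z_h\partial_vz_h+\mathcal K_h(z_h)\big),\qquad z_h(0)=\pi_hz_0 . \tag{1.2}$$
A decay rate $\omega>0$ is prescribed. The *Riccati law* is $\mathcal K=-\chi P$, $\mathcal K_h=-\chi P_h$, where $P$ and $P_h$ solve the continuous and discrete algebraic Riccati equations for $\mathcal A_\omega=\mathcal A+\omega$.

### 1.2. Literature survey

The approximation of Riccati operators for linear parabolic systems is studied in [11, 13] and, for nonconforming methods and unbounded control operators, in [3]. Lyapunov functions built from Riccati operators are a known tool for local stabilization; see [2]. Kundu and Pani [12] prove finite element error estimates for the Burgers equation with an explicit Neumann boundary feedback.

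The closest work is that of Akram [1], who studies (1.1)–(1.2) with the Riccati law. His main result [1, Theorem 4.14] is
$$e^{\omega t}\big(\|z(t)-z_h(t)\|_{L^2}+\|u(t)-u_h(t)\|_{L^2}\big)\le C_\epsilon h^{2(1-\epsilon)} .$$
It requires $z_0\in H^3\cap H_0^1$ to be small in $H^3$, with $\mathcal Az_0\in H^1_0$. It also requires Assumption $(\mathcal A_3)$ of [1]: for some $\omega_P,\alpha_P>0$,
$$\langle(\mathcal A_\omega-\chi P_h)\phi_h,\phi_h\rangle\le-\omega_P\|\phi_h\|_{L^2}^2-\alpha_P\|\nabla\phi_h\|_{L^2}^2\quad\text{for all }\phi_h\in V_h. \tag{1.3}$$
The stability of (1.2) is proved there under Assumption $(\mathcal A_2)$, which is (1.3) with $\alpha_P=0$.

For equations without control, nonsmooth data estimates are treated in [18], and time-uniform estimates near stable solutions in [9]. Li, Rao, Zhang and Zhou [14] obtain the order $2-\epsilon$ for the two-dimensional Navier–Stokes equations with $L^2$ data.

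### 1.3. Contributions

Let $\mathcal D\subset L^2(\Omega)$ be the set of data for which the solution of (1.1) tends to zero in $L^2$. Let $\dot H^s$ be the Sobolev scale of the Dirichlet Laplacian.

1. **No dissipativity assumption.** Inequality (1.3) is false on fine meshes if $\Omega\setminus\overline{\mathcal O}\ne\emptyset$ and $\omega$ is large (Proposition 3.5). Nevertheless, the Riccati law stabilizes (1.1) and (1.2) on an $L^2$ ball independent of $h$ (Theorem 4.2).

2. **Order two for rough data.** Let $z_0\in\mathcal D\cap\dot H^s$, where $0<s\le2$, and $s\ge1/2$ if $d=3$. Our main result, Theorem 4.6, gives for small $h$ and some $\gamma>0$
$$\|z(t)-z_h(t)\|_{L^2}\le Ch^2t^{-1+s/2}e^{-(\omega+\gamma)t},\qquad\|u(t)-u_h(t)\|_{L^2}\le Ch^2e^{-(\omega+\gamma)t}.$$
For arbitrary $z_0\in\mathcal D$ and $t$ away from zero, it gives every order below $2$ if $d\le2$ and every order below $1/2$ if $d=3$.

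3. **Large data.** For $\nu_0\ge0$ we construct a bounded Lipschitz feedback that equals the Riccati law near zero and has $\mathcal D=L^2(\Omega)$. The same estimates hold for it, with a mesh restriction independent of the data.

4. **Sharpness.** The order $2$ for the state cannot be improved. In a three-dimensional example, the worst-case order on any ball of $\dot H^s$ about zero, $0\le s<1/2$, is at most $s+3/2<2$ (Theorem 4.8).

We do not claim that the unmodified Riccati law is globally stabilizing, or that the order $1/2$ for $L^2$ data is optimal. Time discretization is not considered.

Several tools are borrowed. The time-weighted estimates near $t=0$ go back to Fujita and Kato [7] and are used for error analysis in [14]. Our result for $L^2$ data and $d\le2$ is a closed-loop counterpart of [14]. The logarithmic estimate in Lemma 3.1 is a parabolic version of one used for non-coercive elliptic problems [4]. The problem of joining a local and a global controller is studied in [17], and we interpolate quadratic forms as Hu and Lin do [10].

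### 1.4. Organization

Section 2 contains notation and basic estimates. Section 3 treats the linear system. In Section 4 we prove the stability of the non-linear systems, the error estimates and their sharpness. Well-posedness is proved in the appendix.

## 2. Preliminaries

**Notations.** Functions are real-valued. We write $\|\cdot\|$ for the norms of $L^2=L^2(\Omega)$ and $\mathcal L(L^2)$, and $\langle\cdot,\cdot\rangle$ for the inner product and the duality pairings extending it. Constants $C,c>0$ are independent of $h$.

Let $L=-\eta\Delta$ with Dirichlet conditions, and let $\dot H^s$ carry the norm $|\phi|_s=\|L^{s/2}\phi\|$. Thus $\dot H^1=H_0^1$ and $\dot H^2=H^2\cap H^1_0\subset L^\infty$. Let $L_h$ be the Galerkin approximation of $L$, extend $\pi_h$ to $\dot H^{-1}$, and put
$$S=L^{-1},\quad S_h=L_h^{-1}\pi_h,\quad R_h=S_hL,\quad E(t)=e^{-tL},\quad E_h(t)=e^{-tL_h}\pi_h,\quad F_h=E-E_h .$$

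We use the inverse inequalities and the following standard facts [5, 6, 18]. The projections $\pi_h$ are uniformly bounded in $L^\infty$ and in $\dot H^s$, $|s|\le1$. On $V_h$, the norms $\|L_h^{s/2}\cdot\|$ and $|\cdot|_s$ are uniformly equivalent for $0\le s\le1$. Moreover,
$$\|(S-S_h)f\|+h|(S-S_h)f|_1\le Ch^2\|f\|,\qquad\|R_h\phi\|_{L^\infty}\le C|\phi|_2, \tag{2.1}$$
$$\|F_h(t)\phi\|\le Ch^rt^{-(r-s)/2}|\phi|_s,\qquad0\le s\le r\le2. \tag{2.2}$$

Since $\int_0^tF_h=(I-E_h(t))(S-S_h)-F_h(t)S$, it follows that
$$\Big\|\int_0^tF_h(\tau)\,d\tau\Big\|\le Ch^2. \tag{2.3}$$
For $\sigma,\sigma'\in[0,1]$ and $0\le r\le2-\sigma-\sigma'$ we also have
$$|F_h(t)\phi|_\sigma\le Ch^rt^{-(r+\sigma+\sigma')/2}|\phi|_{-\sigma'}. \tag{2.4}$$
For $r=0$ this is the smoothing property of $E$ and $E_h$. For $\sigma,\sigma'\in\{0,1\}$ and maximal $r$, it follows from (2.1), (2.2), an inverse inequality and duality. Interpolation gives the other cases.

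Hölder's inequality and $\dot H^1\subset L^6$ give
$$\|\phi\|\le C\|\phi\|_{L^1}^{2/5}|\phi|_1^{3/5}. \tag{2.5}$$

Throughout, $m=0$ if $d\le2$ and $m=1/2$ if $d=3$.

**Lemma 2.1 (product estimates).** *Let $0<\kappa\le1/8$, $a=m+2\kappa$ and $\alpha=2-2\kappa$. For $b,e\in\dot H^1$ and $\sigma\in\{0,a\}$,*
$$\|b\,\partial_v\phi\|\le C|b|_a|\phi|_\alpha,\qquad\|S_h\partial_v(be)\|\le C|b|_a\|e\|,\qquad|E_h(t)\partial_v(be)|_\sigma\le Ct^{-1+\kappa}|b|_a|e|_\sigma .$$
*The last estimate also holds for $E$.*

*Proof.* For $0\le q<1$ let $1/p_q=1/2-q/(2m+2)$, so that $H^q\subset L^{p_q}$. The first estimate is Hölder's inequality with exponents $p_a$ and $p_{1-2\kappa}$.

The Gagliardo–Nirenberg inequality $\|\nabla\phi\|_{L^{p_q}}\le C|\phi|_1^{1-q}|\phi|_2^q$ has the discrete version
$$\|\nabla\phi_h\|_{L^{p_q}}\le C|\phi_h|_1^{1-q}\|L_h\phi_h\|^q .$$
Indeed, $\phi=SL_h\phi_h$ satisfies $|\phi|_2=\|L_h\phi_h\|$ and $|\phi-\phi_h|_1\le Ch|\phi|_2\le C|\phi_h|_1$. The Scott–Zhang interpolant $I_h$ is stable in $W^{1,p_q}$, and $\|\nabla(\phi_h-I_h\phi)\|_{L^{p_q}}\le Ch^{1-q}|\phi|_2$ by an inverse inequality. These bounds give the discrete version.

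With $q=1-2\kappa-\sigma\in[0,1)$, Hölder's inequality now yields
$$|\langle be,\partial_v\phi_h\rangle|\le C|b|_a|e|_\sigma|\phi_h|_1^{1-q}\|L_h\phi_h\|^q .$$
Take $\phi_h=S_h\psi_h$ or $\phi_h=E_h(t)L_h^{\sigma/2}\psi_h$, and then the supremum over unit vectors $\psi_h\in V_h$. The proof for $E$ is the same. ∎

For $k>0$ put $\psi_k(\xi)=\xi/(k+|\xi|)$ and $\Psi_k(\xi)=\int_0^\xi\psi_k\in[0,|\xi|]$. The next lemma is a form of Kato's inequality.

**Lemma 2.2 ($L^1$ estimate).** *Let $\theta$ be a mild solution of $\theta'+L\theta+\partial_v(b\theta)=f$. Suppose that $b(t),\theta(t)\in\dot H^1$ for a.e. $t$, and that $\partial_v(b\theta),f\in L^1(0,T;L^1)$. Then*
$$\|\theta(t)\|_{L^1}\le\|\theta(0)\|_{L^1}+\int_0^t\|f\|_{L^1}\,d\tau .$$

*Proof.* If $\theta'+L\theta=g$ with smooth data, testing with $\psi_k(\theta)$ gives
$$\int_\Omega\Psi_k(\theta(t))\le\int_\Omega\Psi_k(\theta(0))+\int_0^t\!\!\int_\Omega g\,\psi_k(\theta).$$
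This extends to $L^1$ data, because $E(t)$ is an $L^1$ contraction. Take $g=f-\partial_v(b\theta)$ and let $k\to0$. The claim follows from $\int_\Omega\partial_v(b\theta)\operatorname{sgn}\theta=\int_\Omega\partial_v(b|\theta|)=0$. ∎

## 3. Linear system

Write $\mathcal A_\omega=-L+M$, so that
$$M\phi=-\partial_v(y_s\phi)+(\omega-\nu_0)\phi,\qquad M^*\phi=y_s\partial_v\phi+(\omega-\nu_0)\phi .$$
Since $y_s\in\dot H^2$, the Sobolev embeddings and interpolation give
$$M\in\mathcal L(\dot H^q,\dot H^{q-1}),\qquad M^*\in\mathcal L(\dot H^{1+q},\dot H^q),\qquad0\le q\le1. \tag{3.1}$$
In particular, $\mathcal A$ generates an analytic semigroup on $L^2$ and has compact resolvent.

### 3.1. Spectral analysis

This subsection is needed only for the global feedback. Its first lemma also covers the uncontrolled non-linear equation.

**Lemma 3.1.** *Let $\nu_0\ge0$, $j\in\{0,1\}$ and $T\ge2$. Let $z\in L^2(0,T;\dot H^1)$ solve $z'=\mathcal Az-jz\,\partial_vz$ weakly, with $\|z(t)\|\le R$. Then*
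$$\frac1T\int_0^T\|z\|_{L^1}\,dt\le\frac{C(R)}{\log T}.$$

*Proof.* Put $k=1/T$ and $w=\log(1+T|z|)$, and test the equation with $\psi_k(z)$. This is justified by mollification in time, since $z'+Lz\in L^1(0,T;L^1)$ and $\psi_k,\psi_k'$ are bounded and continuous.

The non-linear term integrates to zero, and $\nu_0z\psi_k(z)\ge0$. Since $\psi_k'(\xi)=k/(k+|\xi|)^2$, we obtain
$$\frac d{dt}\int_\Omega\Psi_k(z)+\eta k\|\nabla w\|^2\le k|\mathbf v|\,\|y_s\|\,\|\nabla w\| .$$
Integration and Poincaré's inequality give $T^{-1}\int_0^T\|w\|^2\le C(1+R)$. Finally, use the pointwise bound $|z|\le T^{-1/2}+|z|w/\log(1+\sqrt T)$. ∎

**Proposition 3.2.** *If $\nu_0\ge0$, then $e^{t\mathcal A}$ is exponentially stable.*

*Proof.* Suppose $\mathcal A\phi=\mu\phi$ with $\operatorname{Re}\mu\ge0$ and a complex eigenfunction $\phi$, normalized so that $\operatorname{Re}\phi\ne0$. Then $\operatorname{Re}(e^{it\operatorname{Im}\mu}\phi)$ is a non-zero periodic solution of the linear equation with $\nu_0+\operatorname{Re}\mu$ in place of $\nu_0$. This contradicts Lemma 3.1. ∎

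### 3.2. Stabilizability

By [1, Theorem 3.8], there is a unique $P=P^*\ge0$ in $\mathcal L(L^2)$ with
$$2\langle P\phi,\mathcal A_\omega\phi\rangle-\|\chi P\phi\|^2+\|\phi\|^2=0\quad\text{for all }\phi\in\dot H^2. \tag{3.2}$$
That theorem is stated for large $\nu_0$. This is no restriction, since $\mathcal A_\omega$ depends on $\omega$ and $\nu_0$ only through $\omega-\nu_0$.

If $\nu_0\ge0$, the operator $Q=\int_0^\infty e^{t\mathcal A^*}e^{t\mathcal A}dt$ satisfies (3.2) with $\omega$ and $\chi$ replaced by zero. Proposition 3.3 and Theorem 3.4 below apply to $Q$ with the same proofs.

**Proposition 3.3 (regularity).** *We have $P\in\mathcal L(L^2,\dot H^2)$. The self-adjoint operator $W=M^*P+PM-P\chi P$ belongs to $\mathcal L(L^2,\dot H^{1/2})$, and*
$$P=\tfrac12S+\int_0^\infty E(t)WE(t)\,dt. \tag{3.3}$$

*Proof.* Let $w(\phi,\psi)=\langle P\phi,M\psi\rangle+\langle M\phi,P\psi\rangle-\langle\chi P\phi,P\psi\rangle$. Polarize (3.2), apply it to $E(t)\phi$ and $E(t)\psi$, and integrate in $t$:
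$$\langle P\phi,\psi\rangle=\tfrac12\langle S\phi,\psi\rangle+\int_0^\infty w(E(t)\phi,E(t)\psi)\,dt .$$
Consequently, a bound $|w(\phi,\psi)|\le C(\|\phi\||\psi|_q+|\phi|_q\|\psi\|)$ implies $P\in\mathcal L(L^2,\dot H^\sigma)$ for all $\sigma<2-q$. This bound holds for $q=1$, so $P\in\mathcal L(L^2,\dot H^{3/4})$. By (3.1) it then holds for $q=1/4$, so $P\in\mathcal L(L^2,\dot H^{3/2})$.

Duality and interpolation give $P\in\mathcal L(\dot H^{-1},\dot H^{1/2})$. The assertion on $W$ now follows from (3.1). Finally $\|LE(t)WE(t)\|\le Ct^{-3/4}e^{-ct}$, so $LP$ is bounded. ∎

### 3.3. Finite element approximation

The discrete Riccati equation asks for $P_h=P_h^*\ge0$ on $V_h$ satisfying (3.2) for all $\phi\in V_h$. We identify $P_h$ with $P_h\pi_h$, and define $Q_h$ in the same way. The threshold $h_0$ below will be decreased finitely many times, independently of any initial data.

**Theorem 3.4 (discrete Riccati operator).** *There is $h_0>0$ such that, for $h\le h_0$, the operator $P_h$ exists, is unique, and satisfies*
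$$\|P-P_h\|\le Ch^2,\qquad\|L_hP_h\|\le C .$$

*Proof.* Put $\widehat P_h=\frac12S_h+\int_0^\infty E_hWE_h\,dt$. Then
$$P-\widehat P_h=\tfrac12(S-S_h)+\int_0^\infty(F_hWE+E_hWF_h)\,dt .$$
By (2.2), $\|F_h(t)W\|=\|WF_h(t)\|\le Ch^2t^{-3/4}$. Hence $\|P-\widehat P_h\|\le Ch^2$. By construction, $2\langle\widehat P_hx,L_hx\rangle=\|x\|^2+\langle Wx,x\rangle$ for $x\in V_h$.

Let $x'=\pi_h(\mathcal A_\omega x+\chi w)$ with $x(0)=x_0\in V_h$, and set $J_T=\int_0^T(\|x\|^2+\|w\|^2)$. The preceding identity gives
$$\frac d{dt}\langle\widehat P_hx,x\rangle=-\|x\|^2-\|w\|^2+\|w+\chi Px\|^2-2\langle(P-\widehat P_h)x,Mx+\chi w\rangle .$$
The energy estimate gives $\|x(T)\|^2+\int_0^T|x|_1^2\le C(\|x_0\|^2+J_T)$. Therefore
$$\Big|J_T+\langle Px(T),x(T)\rangle-\langle Px_0,x_0\rangle-\int_0^T\|w+\chi Px\|^2\Big|\le Ch^2(\|x_0\|^2+J_T). \tag{3.4}$$

For small $h$, the choice $w=-\chi Px$ yields $J_\infty\le\langle Px_0,x_0\rangle+Ch^2\|x_0\|^2$. By finite-dimensional linear-quadratic theory, $P_h$ exists and is unique, $\langle P_hx_0,x_0\rangle=\min J_\infty$, and the optimal state tends to zero. Applying (3.4) to the optimal pair gives the matching lower bound for $\min J_\infty$.

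Thus $\|P_h-\pi_hP\pi_h\|\le Ch^2$. Also $\|P-\pi_hP\pi_h\|\le2\|(I-\pi_h)P\|\le Ch^2$ by Proposition 3.3. The last assertion follows from $L_hP_h=L_h(P_h-R_hP)+\pi_hLP$ and an inverse inequality. ∎

**Proposition 3.5 (failure of dissipativity).** *Let $\Omega\setminus\overline{\mathcal O}\neq\emptyset$. For every sufficiently large $\omega$ and all small $h$, inequality (1.3) fails, even with $\omega_P=\alpha_P=0$.*

*Proof.* Take $\phi\in C_c^\infty(\Omega\setminus\overline{\mathcal O})$ with $\|\phi\|=1$. For small $h$, its nodal interpolant $\phi_h$ vanishes on $\mathcal O$. The left side of (1.3) therefore tends to $\omega+\langle\mathcal A\phi,\phi\rangle$, which is positive for large $\omega$. ∎

Dissipativity does hold in an equivalent inner product. For $\phi\in V_h$, the discrete Riccati equation and Gårding's inequality give
$$2\langle P_h\phi,(\mathcal A_\omega-\chi P_h)\phi\rangle\le-\|\phi\|^2,\qquad2\langle\phi,(\mathcal A_\omega-\chi P_h)\phi\rangle\le-|\phi|_1^2+C\|\phi\|^2 .$$
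Hence, for a fixed small $\varepsilon>0$, the operator $\Pi^1_h=\varepsilon+P_h$ satisfies
$$2\langle\Pi_h^1\phi,(\mathcal A_\omega-\chi P_h)\phi\rangle\le-\varepsilon|\phi|_1^2 . \tag{3.5}$$

If $\nu_0\ge0$, then $\Pi_h^0=\varepsilon+Q_h$ likewise satisfies $2\langle\Pi^0_h\phi,\mathcal A\phi\rangle\le-\varepsilon|\phi|_1^2$. In this case we define, for $\lambda\in[0,1]$, the following operators on $L^2$:
$$\Pi_h^\lambda=\big(\lambda(\Pi_h^1)^{-1}+(1-\lambda)(\Pi_h^0)^{-1}\big)^{-1},\qquad K_h^\lambda=\lambda\chi P_h(\Pi_h^1)^{-1}\Pi_h^\lambda .$$
The gains $K_h^\lambda$ join $K_h^0=0$ to $K^1_h=\chi P_h$. Define $\Pi^\lambda$ and $K^\lambda$ in the same way from $P$ and $Q$. If $\nu_0<0$, only $\lambda=1$ is used, and statements about $\partial_\lambda$ are omitted.

**Lemma 3.6.** *Uniformly in $\lambda$ and $h\le h_0$:*

*(a) $\|K^\lambda-K^\lambda_h\|\le Ch^2$, and for $\phi\in L^2$,*
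$$\|K_h^\lambda\phi\|+\|\partial_\lambda K_h^\lambda\phi\|+\|\partial_\lambda\Pi_h^\lambda\phi\|\le C\|S_h\phi\| .$$

*(b) For $\phi\in V_h$, we have $|\Pi_h^\lambda\phi|_1\le C|\phi|_1$ and $|\langle\phi\,\partial_v\phi,\Pi_h^\lambda\phi\rangle|\le C\|\phi\||\phi|_1^2$.*

*(c) For $\phi\in V_h$, we have $2\langle\Pi_h^\lambda\phi,(\mathcal A-K_h^\lambda)\phi\rangle\le-\varepsilon|\phi|_1^2$.*

*The estimates involving $\phi$, and (3.5), also hold for the continuous operators, with $\dot H^2$ in place of $V_h$.*

*Proof.* (a) All operators that are inverted are uniformly bounded and uniformly positive. So the first estimate follows from Theorem 3.4.

Consider operators $c+X$, where $c\in\mathbb R$ and $X:L^2\to V_h$ satisfies $\|L_hX\|\le C$. This class is stable under sums and products. It is also stable under the inversions above, because $(c+X)^{-1}=c^{-1}-c^{-1}X(c+X)^{-1}$. Thus $\Pi_h^\lambda$ belongs to it with $c=\varepsilon$. The operators $\partial_\lambda\Pi_h^\lambda$, $(K_h^\lambda)^*$ and $\partial_\lambda(K_h^\lambda)^*$ belong to it with $c=0$. Taking adjoints proves (a).

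(b) Write $\Pi_h^\lambda=\varepsilon+X$, so that $|X\phi|_1\le C\|\phi\|$. This gives the first bound. Since $\langle\phi\,\partial_v\phi,\phi\rangle=0$, the trilinear term equals $-\frac12\langle\phi^2,\partial_vX\phi\rangle$, which gives the second.

(c) Let $\phi_i=(\Pi_h^i)^{-1}\Pi_h^\lambda\phi\in V_h$ for $i=0,1$. Then $\phi=\lambda\phi_1+(1-\lambda)\phi_0$, and the left side equals
$$2\lambda\langle\Pi_h^1\phi_1,(\mathcal A-\chi P_h)\phi_1\rangle+2(1-\lambda)\langle\Pi_h^0\phi_0,\mathcal A\phi_0\rangle\le-\varepsilon\big(\lambda|\phi_1|_1^2+(1-\lambda)|\phi_0|_1^2\big).$$
Convexity of $|\cdot|_1^2$ proves (c). The continuous case is identical, by Proposition 3.3. ∎

## 4. Non-linear system

We consider two feedback laws.

**(F1)** *The Riccati law*, for any $\nu_0\in\mathbb R$: $\ \mathcal K(\phi)=-\chi P\phi$ and $\mathcal K_h(\phi)=-\chi P_h\phi$.

**(F2)** *The scheduled law*, for $\nu_0\ge0$: with parameters $\delta,\varsigma\in(0,1]$,
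$$\mathcal K(\phi)=-K^{\Lambda(\|S\phi\|)}\phi,\qquad\mathcal K_h(\phi)=-K_h^{\Lambda(\|S_h\phi\|)}\phi,\qquad\Lambda(n)=\min\{1,\varsigma\log_+(\delta/n)\}.$$

Here $\Lambda(0)=1$, and law (F1) corresponds to $\Lambda\equiv1$. Since $n|\Lambda(n)-\Lambda(n')|\le2|n-n'|$, Lemma 3.6(a) and Proposition 3.3 give, for both laws,
$$\|\mathcal K(\phi)-\mathcal K(\psi)\|\le C\|S(\phi-\psi)\|,\quad\|\mathcal K(\phi)-\mathcal K_h(\phi)\|\le Ch^2\|\phi\|,\quad\|\mathcal K(\phi)\|_{L^\infty}\le C\|\phi\|. \tag{4.1}$$
The first bound also holds for $\mathcal K_h$, with $S_h$ in place of $S$. Note that $\|S\phi\|\le C\|\phi\|_{L^1}$.

For (F2) we have $\|\mathcal K(\phi)\|+\|\mathcal K_h(\phi)\|\le C\delta$. Moreover, (F2) coincides with (F1) on a ball $\|\phi\|\le\rho_1$, where $\rho_1=c\delta e^{-1/\varsigma}$.

We write (1.1) and (1.2) as $z'+Lz=G(z)$ and $z_h'+L_hz_h=\pi_hG_h(z_h)$, where
$$G(\phi)=-\partial_v\big((y_s+\tfrac12\phi)\phi\big)-\nu_0\phi+\mathcal K(\phi),$$
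and $G_h$ has $\mathcal K_h$ in place of $\mathcal K$.

### 4.1. Stabilizability of the non-linear system

The following proposition is proved in the appendix.

**Proposition 4.1 (well-posedness).** *For either law and each $z_0\in L^2$, problem (1.1) has a unique weak solution in $L^\infty_{loc}([0,\infty);L^2)\cap L^2_{loc}([0,\infty);\dot H^1)$, and (1.2) has a unique global solution. The solution $z(t)\in L^2$ is continuous in $t$ and in $z_0$. For $\|z_0\|\le R$ and $0<\tau<T$,*
$$\sup_{[0,T]}(\|z\|^2+\|z_h\|^2)+\int_0^T(|z|_1^2+|z_h|_1^2)\le C(T)\|z_0\|^2, \tag{4.2}$$
$$\|z\|_{H^1(\tau,T;\dot H^2)}\le C(R,\tau,T)\|z_0\|. \tag{4.3}$$
*If $z_0\in\dot H^1$, then $z\in L^2(0,T;\dot H^2)\cap H^1(0,T;L^2)$. If $z_0\in\dot H^2$, then $z\in C([0,T];\dot H^\alpha)$ for every $\alpha<2$.*

**Theorem 4.2 (uniform stability).** *Let $\omega>0$. There are $\varsigma,\delta_0,\rho_0,\gamma,h_0>0$ such that, for each fixed $\delta\in(0,\delta_0]$ and all $h\le h_0$,*
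$$\|z(t)\|+\|z_h(t)\|\le Ce^{-(\omega+3\gamma)t}\|z_0\|\qquad(t\ge0)$$
*in each of the following cases:*

*(a) the law is (F1) or (F2), and $\|z_0\|\le\rho_0$;*

*(b) the law is (F2), and $\|z_0\|\le R$ with $R$ arbitrary. Here $C$ depends on $R$.*

*Proof.* We treat $z_h$. The same proof applies to $z$.

(a) Put $\lambda(t)=\Lambda(\|S_hz_h(t)\|)$ and $\mathcal V=\langle\Pi_h^{\lambda}z_h,z_h\rangle$. The function $\mathcal V$ is uniformly comparable to $\|z_h\|^2$. For a.e. $t$,
$$|\lambda'|\,\|S_hz_h\|\le\varsigma\|S_hz_h'\|\le C\varsigma(|z_h|_1+|z_h|_1^2).$$
Lemma 3.6 therefore gives
$$\mathcal V'\le-(\varepsilon-C\varsigma-C\|z_h\|)|z_h|_1^2,$$
with $C$ independent of $\delta$ and $\varsigma$. Fix $\varsigma$ so that $C\varsigma\le\varepsilon/4$. Fix $\gamma$ so that, for all $\phi\in\dot H^1$, $\lambda$ and $h$,
$$6\gamma\langle\Pi_h^\lambda\phi,\phi\rangle\le\tfrac\varepsilon2|\phi|_1^2. \tag{4.4}$$

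By continuity, there is $\rho_0>0$, independent of $\delta$, such that $\|z_0\|\le\rho_0$ implies $\mathcal V'\le-6\gamma\mathcal V$ for all times. After a bounded time, $\|z_h\|$ remains below $\rho_1$, so $\lambda=1$. From then on, (3.5) gives $\mathcal V'\le-2(\omega+3\gamma)\mathcal V$.

(b) **Step 1. An absorbing ball.** Put $y_h=z_h+R_hy_s$ and $\sigma_h=y_s-R_hy_s$, so that $|\sigma_h|_1\le Ch$. Adding the steady equation to (1.2) gives, for $\phi\in V_h$,
$$\langle y_h',\phi\rangle+\langle Ly_h,\phi\rangle-\tfrac12\langle(y_h+\sigma_h)^2,\partial_v\phi\rangle+\nu_0\langle y_h+\sigma_h,\phi\rangle=\langle f_s+u_h,\phi\rangle .$$
Take $\phi=y_h$. The cubic term vanishes and $\|u_h\|\le C$, so
$$\tfrac12\tfrac d{dt}\|y_h\|^2+|y_h|_1^2\le Ch|y_h|_1^2+C|y_h|_1 .$$
For small $h_0$ there are therefore $R_0$, independent of $R,\delta,h$, and a time $t_R$ such that
$$\|z_h(t)\|\le R_0,\qquad\int_t^{t+T}|z_h|_1^2\le R_0^2T\qquad(t\ge t_R,\ T\ge1). \tag{4.5}$$

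**Step 2. Entering the small ball.** By Lemma 3.1 and (2.5), an uncontrolled weak solution obeying these bounds on $[0,T]$ satisfies
$$\frac1T\int_0^T\|z\|\,dt\le C(R_0)(\log T)^{-2/5}.$$
Fix $T$ so that the right side is less than $\rho_0$. We claim that, for small $\delta_0$ and $h_0$, every trajectory obeying the bounds (4.5) on an interval of length $T$ meets the ball $\|\phi\|\le\rho_0$ there.

Otherwise there are $\delta_n\to0$, $h_n\to0$ and trajectories $z^n$ on $[0,T]$ that obey these bounds and satisfy $\|z^n(t)\|>\rho_0$. Their time derivatives are bounded in $L^{4/3}(0,T;\dot H^{-1})$, by the stability of $\pi_h$ and
$$|\phi\,\partial_v\phi|_{-1}\le C\|\phi\|^{1/2}|\phi|_1^{3/2}. \tag{4.6}$$
By the Aubin–Lions lemma, a subsequence converges in $L^2(0,T;L^4)$. The controls are $O(\delta_n)$, so the limit is an uncontrolled weak solution. It obeys the same bounds and has norm at least $\rho_0$ for a.e. $t$. This contradicts the choice of $T$.

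Hence $z_h$ reaches the small ball by time $t_R+T$. Part (a) and (4.2) complete the proof. ∎

In particular, the domain of attraction $\mathcal D$ contains the ball of radius $\rho_0$ in $L^2$, and $\mathcal D=L^2$ for (F2). The parameters $\varsigma$ and $\delta$ are fixed from now on.

### 4.2. Error estimates

Let $h\le h_0$. Put $e=z-z_h$ and $b=y_s+\frac12(z+z_h)$. By (4.1),
$$G(z)-G_h(z_h)=-\partial_v(be)+f_h,\qquad\|f_h\|_{L^p}\le C\|e\|_{L^p}+Ch^2\|z_h\|\quad(p=1,2). \tag{4.7}$$

#### 4.2.1. Auxiliary results

**Lemma 4.3 (short times).** *Assume either*

*(i) $0<s\le2$, $s\ge m$ and $r=2$; or*

*(ii) $d\le2$, $s=0$ and $0<r<2$.*

*Put $\beta=(r-s)/2$. Let $\mathcal Z$ be bounded in $\dot H^s$ and compact in $\dot H^m$. There are $t_0\in(0,1]$ and $C$ such that*
$$\|e(t)\|\le Ch^rt^{-\beta}|z_0|_s\qquad(z_0\in\mathcal Z,\ 0<t\le t_0).$$
*In case (i) we also have $|z(t)|_2\le Ct^{-\beta}|z_0|_s$ and $\|Se(t)\|\le Ch^2|z_0|_s$ on $(0,t_0]$.*

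*Proof.* The truncated eigenfunction expansions of the elements of $\mathcal Z$ form a set that is bounded in $\dot H^s$ and relatively compact in $\dot H^m$. By continuous dependence, it suffices to prove the estimates on that set. We may thus assume $z_0\in\dot H^2$, so that all suprema below are finite.

Choose $\kappa\in(0,1/8]$ with $\beta+\kappa<1$, and let $a,\alpha$ be as in Lemma 2.1. Put $n(t)=1+|z(t)|_a+|z_h(t)|_a$.

**Step 1. Uniform smallness.** Let $X(t)=\sup_{\tau\le t}\tau^\kappa|z_h(\tau)|_a$. Duhamel's formula and Lemma 2.1 give, for $t\le1$,
$$X(t)\le X_0(t)+Ct^\kappa X(t)+CX(t)^2,\qquad X_0(t)=\sup_{\tau\le t}\tau^\kappa|E_h(\tau)z_0|_a .$$
For each $\phi\in\dot H^1$ we have $X_0(t)\le C|z_0-\phi|_m+Ct^\kappa|\phi|_a$. By compactness, $X_0(t)\to0$ as $t\to0$, uniformly in $z_0$ and $h$. The same follows for $X$, which is continuous and vanishes at zero. The argument applies to $z$ as well. Thus $t^\kappa n(t)\to0$ uniformly as $t\to0$.

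For $0\le\beta'\le\beta$ we have $\int_0^t(t-\tau)^{-1+\kappa}\tau^{-\kappa-\beta'}d\tau\le Ct^{-\beta'}$. Hence, for small $t_0$, every bounded function $\varphi\ge0$ on $(0,t_0]$ satisfies the implication
$$\varphi(t)\le At^{-\beta'}+C\int_0^t(t-\tau)^{-1+\kappa}n\varphi\,d\tau\ \text{ on }(0,t_0]\quad\Longrightarrow\quad\varphi(t)\le2At^{-\beta'}. \tag{4.8}$$

Put $g=G(z)$ and
$$\Xi(t)=F_h(t)z_0+\int_0^tF_h(t-\tau)g(\tau)\,d\tau .$$
Steps 2 and 3 prove
$$\|\Xi(t)\|\le Ch^rt^{-\beta}|z_0|_s. \tag{4.9}$$
The term $F_h(t)z_0$ is covered by (2.2).

**Step 2. Case (i).** Lemma 2.1 gives
$$\|G(\phi)-G(\psi)\|\le C(1+|\phi|_a)|\phi-\psi|_\alpha+C|\phi-\psi|_a|\psi|_\alpha . \tag{4.10}$$
In particular $\|g\|\le C(1+|z|_a)|z|_\alpha$. Let $\beta_1=\min\{\beta,\kappa\}$ and $\beta_0=\beta-\beta_1=(\alpha-s)_+/2$. Duhamel's formula and (4.8) yield
$$|z(t)|_\alpha\le Ct^{-\beta_0}|z_0|_s .$$
We also have $1+|z(t)|_a\le Ct^{-\beta_1}$. This follows from Step 1 if $\beta\ge\kappa$, and from $\beta_0=0$ otherwise. Hence
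$$\|g(t)\|\le Ct^{-\beta}|z_0|_s. \tag{4.11}$$

Let $t/2\le\tau\le t$ and $\sigma\in\{a,\alpha\}$. Since $\sigma+\kappa<2$, Duhamel's formula started at $t/4$ gives
$$|z(t)-z(\tau)|_\sigma\le C\Big(\frac{t-\tau}t\Big)^{\kappa/2}\Big(|z(t/4)|_\sigma+t^{1-\sigma/2}\sup_{[t/4,t]}\|g\|\Big).$$
For $\sigma=\alpha$ the last factor is at most $Ct^{-\beta_0}|z_0|_s$. For $\sigma=a$ it is at most $Ct^{-\beta_1}$, because $1-a/2-\beta=(s-m)/2-\kappa$ is at least both $-\kappa$ and $-\beta$. By (4.10),
$$\|g(t)-g(\tau)\|\le C\Big(\frac{t-\tau}t\Big)^{\kappa/2}t^{-\beta}|z_0|_s. \tag{4.12}$$

Split the integral in $\Xi$ as
$$\int_0^{t/2}F_h(t-\tau)g(\tau)\,d\tau+\int_{t/2}^tF_h(t-\tau)\big(g(\tau)-g(t)\big)d\tau+\Big(\int_0^{t/2}F_h\Big)g(t).$$
The bound $\|F_h(t)\|\le Ch^2/t$, together with (2.3), (4.11) and (4.12), proves (4.9). The same splitting with $LE$ in place of $h^{-2}F_h$ gives $|z(t)|_2\le Ct^{-\beta}|z_0|_s$.

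**Step 3. Case (ii).** Ladyzhenskaya's inequality gives
$$\tfrac d{dt}|z|_1^2\le C(1+\|z\|^2|z|_1^2)|z|_1^2 .$$
Multiplying by $t$ and using (4.2) and Gronwall's inequality, we obtain $|z(t)|_1\le Ct^{-1/2}\|z_0\|$. Choose $0<\sigma<\min\{1,2-r\}$. By the Hölder and Sobolev inequalities,
$$|g(t)|_{-\sigma}\le C(1+|z|_{1-\sigma})|z|_1\le Ct^{-1+\sigma/2}\|z_0\| .$$
By (2.4), the integral in $\Xi$ is bounded by
$$Ch^r\|z_0\|\int_0^t(t-\tau)^{-(r+\sigma)/2}\tau^{-1+\sigma/2}d\tau\le Ch^rt^{-r/2}\|z_0\| .$$

**Step 4. The error.** We have $e(t)=\Xi(t)+\int_0^tE_h(t-\tau)(G(z)-G_h(z_h))\,d\tau$. By (4.7), (4.9) and Lemma 2.1,
$$\|e(t)\|\le Ch^rt^{-\beta}|z_0|_s+C\int_0^t(t-\tau)^{-1+\kappa}n\|e\|\,d\tau .$$
Now (4.8) gives the bound for $\|e\|$.

In case (i), put $\xi=Sz-S_hz_h$. Then $\xi(0)=(S-S_h)z_0$ and
$$\xi'=-e+(S-S_h)g+S_h\big(G(z)-G_h(z_h)\big).$$
Lemma 2.1 and the bounds above give $\|\xi'(t)\|\le Ch^2t^{-\beta-\kappa}|z_0|_s$, which is integrable at zero. Since $Se=\xi-(S-S_h)z_h$, the last assertion follows. ∎

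For $d=3$, the space $L^2$ is supercritical for the scaling of the equation, and Step 1 is not available. We use Lemma 2.2 instead. It is applied to a continuous problem only, so no discrete maximum principle is needed.

**Lemma 4.4 ($L^2$ data in three dimensions).** *Let $d=3$, $0<r<1/2$ and $\|z_0\|\le R$. Then $\|e\|_{L^2(0,1;L^1)}\le C(R,r)h^r$.*

*Proof.* Let $g_h=G_h(z_h)$. We have
$$|\phi\,\partial_v\phi|_{-1/2}\le C\|\phi\,\partial_v\phi\|_{L^{3/2}}\le C|\phi|_1^2 .$$
With (4.2) and (4.6), this shows that $g_h$ is bounded in $L^1(0,1;\dot H^{-1/2})\cap L^{4/3}(0,1;\dot H^{-1})$.

Let $w'+Lw=g_h$ with $w(0)=z_0$. Then $\Xi=w-z_h$ equals $F_hz_0+F_h*g_h$. By (2.4),
$$\|F_h(t)\|_{\dot H^{-1/2}\to\dot H^1}\le Ch^rt^{-3/4-r/2},\qquad\|F_h(t)\|_{\dot H^{-1}\to L^2}\le Ch^rt^{-1/2-r/2}.$$
Since $r<1/2$, these kernels lie in $L^1(0,1)$ and $L^{4/3}(0,1)$, respectively. Young's convolution inequality, and (2.4) for $F_hz_0$, give
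$$\|\Xi\|_{L^1(0,1;\dot H^1)}+\|\Xi\|_{L^2(0,1;L^2)}\le Ch^r .$$
As $b$ is bounded in $L^\infty(0,1;L^2)\cap L^2(0,1;\dot H^1)$, it follows that $\|\partial_v(b\Xi)\|_{L^1(0,1;L^1)}\le Ch^r$.

The function $\theta=z-w=e-\Xi$ satisfies
$$\theta'+L\theta+\partial_v(b\theta)=f_h-\partial_v(b\Xi),\qquad\theta(0)=0 .$$
Lemma 2.2, (4.7) and Gronwall's inequality give $\|\theta(t)\|_{L^1}\le Ch^r$ on $[0,1]$. ∎

**Lemma 4.5 (positive times).** *Let $\mathcal Z\subset\mathcal D$ be compact in $L^2$, and let $\tau\in(0,1]$. There are $C,c>0$ such that, for $z_0\in\mathcal Z$:*

*(a) $|z(t)|_2+\|z'\|_{L^2(t,t+1;\dot H^2)}\le Ce^{-(\omega+3\gamma)t}\|z_0\|$ for $t\ge\tau/2$;*

*(b) $\|e(\tau)\|\le C\|e\|_{L^2(0,\tau;L^1)}+Ch^2$;*

*(c) if $h+\|e(\tau)\|\le c$, then*
$$\|e(t)\|\le C\big(\|e(\tau)\|+h^2\|z_0\|\big)e^{-(\omega+2\gamma)t}\qquad(t\ge\tau).$$

*Proof.* (a) Each $z_0\in\mathcal Z$ has a neighbourhood whose trajectories lie in the ball of radius $\rho_0$ at one common time. A finite cover, Theorem 4.2(a) and (4.2) give $\|z(t)\|\le Ce^{-(\omega+3\gamma)t}\|z_0\|$ on $\mathcal Z$. Now apply (4.3) on translated intervals.

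(b) Put $w=R_hz$ and $\zeta=z_h-w$. For $t\ge\tau/2$,
$$\zeta'=\pi_h\big[\mathcal A\zeta-\partial_v(w\zeta)-\zeta\,\partial_v\zeta+\mathcal K_h(z_h)-\mathcal K_h(w)+f\big], \tag{4.13}$$
where $f=(z-w)'+G_h(w)-G(z)$. By (a), (2.1) and (4.1),
$$\|w\|_{L^\infty}\le C|z|_2\le C,\qquad|f|_{-1}\le Ch^2(|z|_2+|z'|_2).$$
Test (4.13) with $\zeta$. The cubic term vanishes, so
$$\tfrac d{dt}\|\zeta\|^2+|\zeta|_1^2\le C\|\zeta\|^2+C|f|_{-1}^2. \tag{4.14}$$
Multiply by $q^3$, where $q=t-\tau/2$. On $[\tau/2,\tau]$, inequality (2.5) and Young's inequality give $Cq^2\|\zeta\|^2\le q^3|\zeta|_1^2+C'\|\zeta\|_{L^1}^2$. Integration over this interval proves (b), because $\|e+\zeta\|\le Ch^2|z|_2$.

(c) Let $\rho>0$ be small, and choose $T_1\ge\tau$ with $|z(t)|_2\le\rho$ for $t\ge T_1$. On $[\tau,T_1]$ the claim follows from (4.14). For small $c$ this also gives $\|z_h(T_1)\|\le C\rho$. By Theorem 4.2(a),
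$$\|z_h\|+\|\zeta\|+\|w\|_{L^\infty}\le C\rho\qquad(t\ge T_1),$$
with $C$ independent of $\rho$. In particular, $\mathcal K_h(z_h)-\mathcal K_h(w)=-\chi P_h\zeta$ for $t\geq T_1$.

Test (4.13) with $\Pi_h^1\zeta$ and put $\mathcal V=\langle\Pi^1_h\zeta,\zeta\rangle$. By (3.5) and Lemma 3.6(b),
$$\mathcal V'+2\omega\mathcal V+\varepsilon|\zeta|_1^2\le C\rho|\zeta|_1^2+C|f|_{-1}|\zeta|_1 .$$
For small $\rho$, (4.4) then gives $\mathcal V'+2(\omega+3\gamma)\mathcal V\le C|f|_{-1}^2$. Multiply by $e^{2(\omega+2\gamma)t}$, integrate from $T_1$, and use (a). ∎

#### 4.2.2. Main result on error estimates

**Theorem 4.6 (error estimate for the non-linear closed loop).** *In the setting of Section 1.1, let $\omega>0$. Use either (F1), or, when $\nu_0\ge0$, (F2) with the parameters of Theorem 4.2. Let $\gamma$ and $h_0$ be as in that theorem.*

*(a) Let $0<s\le2$ and $s\ge m$, where $m=0$ for $d\le2$ and $m=1/2$ for $d=3$. Let $\mathcal Z\subset\mathcal D$ be bounded in $\dot H^s$ and compact in $\dot H^m$. There are $C,h_1>0$ such that, for all $z_0\in\mathcal Z$, $h\le h_1$ and $t>0$,*
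$$\|z(t)-z_h(t)\|+h|z(t)-z_h(t)|_1\le Ch^2\,t^{-1+s/2}e^{-(\omega+\gamma)t}|z_0|_s,$$
$$\|u(t)-u_h(t)\|\le Ch^2e^{-(\omega+\gamma)t}|z_0|_s .$$

*(b) Let $\mathcal Z\subset\mathcal D$ be compact in $L^2$, and let $\tau>0$. Let $0<r<2$ if $d\le2$, and $0<r<1/2$ if $d=3$. There are $C,h_1>0$ such that, for all $z_0\in\mathcal Z$, $h\le h_1$ and $t\ge\tau$,*
$$\|z(t)-z_h(t)\|+\|u(t)-u_h(t)\|\le Ch^re^{-(\omega+\gamma)t}.$$

*(c) For (F2), $\mathcal D=L^2$, and one can take $h_1=h_0$ in (a) and (b).*

*Proof.* By (4.1), (2.1) and an inverse inequality,
$$\|u-u_h\|\le C\|Se\|+Ch^2\|z_h\|,\qquad h|e|_1\le C\|e\|+Ch^2|z|_2. \tag{4.15}$$

(a) On $(0,t_0]$ the estimates follow from Lemma 4.3 and (4.15). In particular $\|e(t_0)\|\le Ch^2|z_0|_s$. For small $h$, Lemma 4.5(a),(c) with $\tau=t_0$ then covers $t\ge t_0$, since $e^{-\gamma t}\le Ct^{-1+s/2}$.

(b) We may decrease $\tau$. We have $\|e(\tau)\|\le Ch^r$, by Lemma 4.3 if $d\le2$, and by Lemmas 4.4 and 4.5(b) if $d=3$. Now apply Lemma 4.5(c) and (4.15).

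(c) For $h_1\le h\le h_0$, Theorem 4.2(b) gives $\|e(t)\|\le Ch_1^{-2}h^2e^{-(\omega+3\gamma)t}\|z_0\|$. Together with (4.15) and the bounds for $|z|_2$, this yields the estimates with a larger constant. ∎

Every single datum in $\mathcal D\cap\dot H^s$ is admissible in (a). If $s>m$, so is every closed ball of $\dot H^s$ contained in $\mathcal D$. Taking (F1) and a small ball of $\dot H^2$, we obtain the conclusion of [1, Theorem 4.14] with $\epsilon=0$ and an additional factor $e^{-\gamma t}$. Neither (1.3), nor $H^3$ regularity, nor the condition $\mathcal Az_0\in H_0^1$ is needed.

### 4.3. Sharpness

The order of the state error is limited by approximation theory; compare [15].

**Proposition 4.7.** *If $t>0$ and $z(t)\ne0$, then $\liminf_{h\to0}h^{-2}\|z(t)-z_h(t)\|>0$.*

*Proof.* On each element $K$, let $\psi_K$ be the affine image of a fixed $C_c^\infty$ function of mean one on the reference simplex. Since $z_h$ is affine on $K$,
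$$\int_K\partial_{ij}z\,\psi_K=\int_Ke\,\partial_{ij}\psi_K .$$
The piecewise constant function with values $|K|^{-1}\int_K\partial_{ij}z\,\psi_K$ therefore has $L^2$ norm at most $Ch^{-2}\|e\|$. It converges to $\partial_{ij}z(t)$ in $L^2$, and some second derivative of $z(t)$ is non-zero. ∎

We next show that the condition $s\ge1/2$ is necessary for $d=3$. The mechanism is a small dipole that $\pi_h$ does not see. A rarefaction wave separates its two halves before diffusion can cancel them.

**Theorem 4.8 (regularity threshold).** *Let $\Omega=(-1,1)^3$, $\mathbf v=(1,0,0)$, $\eta=1$, $\nu_0=0$ and $y_s=0$. Let $\mathcal O$ be symmetric about the plane $x_1=0$. Take any $\omega>0$ and either feedback law. For $0\le s<1/2$ and $\rho>0$, put*
$$\mathcal E_h=\sup_{|z_0|_s\le\rho}\int_0^1\|z(t)-z_h(t)\|\,dt .$$
*Then $h^{-r}\mathcal E_h\to\infty$ as $h\to0$, for every $r>s+3/2$.*

A small closed ball of $\dot H^{s'}$, with $s<s'<1/2$, is compact in $\dot H^s$ and lies in $\mathcal D$. Hence Theorem 4.6(a) is false for $d=3$ if $m=1/2$ is replaced by any smaller number.

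*Proof.* Write $x=(x_1,x')$ and $\Omega_+=\Omega\cap\{x_1>0\}$. Problem (1.1) is invariant under $z(x)\mapsto-z(-x_1,x')$. So data that are odd in $x_1$ give odd states and odd controls. By (4.1) and (4.2), there is $U$ such that $|u|\le U$ on $\Omega\times(0,1)$ whenever $|z_0|_s\le\rho$.

We use the comparison principle for strong solutions of
$$w_t-\Delta w+w\,\partial_1w=u. \tag{4.16}$$
It follows by testing the difference of the two inequalities with the positive part of the difference and applying Gronwall's inequality.

**Step 1. Parameters and data.** Fix $\vartheta\in(0,1/9)$, and put $f(Y_1)=\int_0^{Y_1}e^{\xi-\xi^2/8}d\xi$. Choose $N$ such that
$$N^2\ge16/\vartheta,\qquad\tfrac34Y_1f'(Y_1)\le\tfrac\vartheta2f(Y_1)\quad\text{for }Y_1\ge N. \tag{4.17}$$
Put $\epsilon_0=1/(28N^2)$. Let $0<\tau\le\min\{\epsilon_0/4,1/U\}$ and $t_*=\tau/28$. Define $\ell$ by $h=\ell^{1-9\vartheta}$, and take $h$ so small that $\ell^2\le t_*$. Set
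$$\bar t=t+\ell^2,\qquad D=\bar t+\epsilon_0|x|^2,\qquad\underline z=\tfrac78x_1\Big(\frac1D-\frac1\tau\Big)_+,\qquad z_0=\underline z(\cdot,0).$$

The function $z_0$ is Lipschitz and odd, and it is supported in $|x|\le(\tau/\epsilon_0)^{1/2}\le1/2$. Uniformly in $\ell$ and $\tau$, we have $|z_0|\le C|x|^{-1}$ and $|\nabla z_0|\le C|x|^{-2}$. Now $W_0^{1,q}\subset\dot H^s$ for $q=6/(5-2s)<3/2$. We can therefore fix $\tau$, independently of $\ell$, so that $|z_0|_s\le\rho/2$.

Let $\psi\ne0$ be smooth, supported in the unit ball, odd in $x_1$, and non-negative for $x_1>0$. Put
$$p=c_0\ell^{s-3/2}\psi(x/\ell),\qquad\mu=\ell^{s+3/2}.$$
For a fixed small $c_0>0$ we have $|p-\pi_hp|_s\le\rho/2$ and $\|p\|_{L^1}\le C\mu$. Since $\int p=0$,
$$|\langle p,\pi_h\phi\rangle|\le C\mu\ell\|\nabla\pi_h\phi\|_{L^\infty}\le C\mu\ell h^{-1}\|\phi\|_{L^\infty}.$$
Thus $\|\pi_hp\|_{L^1}\le C\mu\ell^{9\vartheta}$.

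**Step 2. Reduction to the continuous equation.** Let $z$ and $z^*$ solve (1.1) with data $z_0$ and $z_0+p-\pi_hp$. Both data give the same discrete solution, so $\int_0^1\|z-z^*\|\le2\mathcal E_h$.

Let $\widehat z$ solve (4.16) with the prescribed force $u=\mathcal K(z)$ and datum $z_0+p$. It is a unique, odd, strong solution, by the argument in the appendix. Lemma 2.2 and (4.1) give $\|\widehat z(t)-z^*(t)\|_{L^1}\le C\mu\ell^{9\vartheta}+C\mathcal E_h$ for $t\le1$. Hence $w=\widehat z-z$ satisfies
$$I:=\int_0^1\|w\|_{L^1}dt\le C\mu\ell^{9\vartheta}+C\mathcal E_h. \tag{4.18}$$
With $B=(z+\widehat z)/2$ we have $w_t-\Delta w+\partial_1(Bw)=0$. By Lemma 2.2, $\|w(t)\|_{L^1}$ is non-increasing, so
$$\|w(t)\|_{L^1}\le\min\{C\mu,\,I/t\}\qquad(0<t\le1). \tag{4.19}$$

**Step 3. Bounds for the drift.** Comparison on $\Omega_+$ gives $w\ge0$ and $z\ge-Ut$. Where $x_1>0$ and $D<\tau$, put $A=\frac78x_1/D^2$. Direct differentiation gives there
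$$\underline z_t=-A,\qquad\underline z\,\partial_1\underline z\le\tfrac78A,\qquad-\Delta\underline z\le10\epsilon_0A,\qquad-Ut\,\partial_1\underline z\le2\epsilon_0A .$$
Since $12\epsilon_0\le1/8$, the function $\underline z-Ut$ is a subsolution of (4.16) in this region. Elsewhere in $\overline{\Omega}_+$ it equals $-Ut\le z$. Therefore
$$B\ge z\ge\underline z-Ut\quad\text{in }\Omega_+\times(0,1). \tag{4.20}$$

Both $z_0$ and $z_0+p$ are bounded in modulus by $C|x'|^{-3/2}$, which is locally integrable in $\mathbb R^2$. Let $H(x',t)$ solve the heat equation in $\mathbb R^2$ with this datum, truncated at a sufficiently high level. Then $\pm(H+Ut)$ are barriers for (4.16). Hence, uniformly in $\ell$,
$$|B|\le Ct^{-3/4}\qquad(0<t\le1). \tag{4.21}$$

**Step 4. A test function.** With $Y=x/\sqrt{\bar t}$, define
$$\varphi=\bar t^{\,\vartheta}f(Y_1)g(Y'),\qquad g(Y')=(1-|Y'|^2/N^2)_+^2 .$$
Since $f''=(1-Y_1/4)f'$,
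$$\bar t^{\,1-\vartheta}(\varphi_t+\Delta\varphi+B\partial_1\varphi)=g\Big[\big(1+\sqrt{\bar t}\,B-\tfrac34Y_1\big)f'+\tfrac\vartheta2f\Big]+f\Big[\Delta g-\tfrac12Y'\cdot\nabla g+\tfrac\vartheta2g\Big].$$
We show that both brackets are non-negative when $t\le t_*$, $Y_1>0$ and $\xi:=|Y'|^2/N^2<1$.

The second bracket is at least
$$(1-\xi)\big(-8/N^2+2\xi+\tfrac\vartheta2(1-\xi)\big)\ge0,$$
by (4.17). For the first, (4.20) gives $1+\sqrt{\bar t}\,B\ge\sqrt{\bar t}\,\underline z\ge0$. If $Y_1\ge N$, we conclude by (4.17). If $Y_1\le N$, then $\epsilon_0|Y|^2\le1/14$ and $\bar t/\tau\le1/14$, so
$$\sqrt{\bar t}\,\underline z=\tfrac78Y_1\Big(\frac1{1+\epsilon_0|Y|^2}-\frac{\bar t}\tau\Big)\ge\tfrac34Y_1 .$$
Thus $\varphi_t+\Delta\varphi+B\partial_1\varphi\ge0$ a.e. in $\Omega_+\times(0,t_*)$.

**Step 5. Conclusion.** Let $k(x_1)\ge0$ be smooth, equal to $1$ on $[0,1/2]$, with $k(1)=0$. Since $N\sqrt{\bar t}<1$, we have $k\varphi\in H^2\cap H_0^1(\Omega_+)$. The functions $\varphi$ and $\partial_1\varphi$ are uniformly bounded for $x_1\ge1/2$. From $w\ge0$, Step 4 and (4.21),
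$$\frac d{dt}\int_{\Omega_+}wk\varphi\ge\int_{\Omega_+}w\,(k''\varphi+2k'\partial_1\varphi+Bk'\varphi)\ge-Ct^{-3/4}\|w\|_{L^1}.$$
At $t=0$, the integral $\int_{\Omega_+}wk\varphi$ equals $c\mu\ell^{2\vartheta}$ with a fixed $c>0$. Integrating up to $t_*$ and using (4.19), we get
$$c\mu\ell^{2\vartheta}\le C\|w(t_*)\|_{L^1}+C\int_0^{t_*}t^{-3/4}\|w\|_{L^1}dt\le C\mu^{3/4}I^{1/4}.$$
Hence $I\ge c\mu\ell^{8\vartheta}$. For small $h$, (4.18) now gives
$$\mathcal E_h\ge c\mu\ell^{8\vartheta}=c\,h^{(s+3/2+8\vartheta)/(1-9\vartheta)}.$$
Since $\vartheta$ can be taken arbitrarily small, the theorem follows. ∎

For $L^2$ data in this example, the worst-case order measured by $\mathcal E_h$ is thus at most $3/2$. Determining the optimal order for such data remains open.

## Appendix A. Proof of Proposition 4.1

**Step 1. Weak solutions.** Testing a Galerkin approximation with itself gives $\frac d{dt}\|z\|^2+|z|_1^2\le C\|z\|^2$. This proves global existence for (1.2). With (4.6) and the Aubin–Lions lemma [16], it also gives a weak solution of (1.1) and the bound (4.2). The solution is weakly continuous and satisfies $\|z(t)\|\le e^{Ct}\|z_0\|$, so it is strongly continuous at zero.

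For two weak solutions, Lemma 2.2 and (4.1) give
$$\|z(t)-z^*(t)\|_{L^1}\le e^{Ct}\|z_0-z_0^*\|_{L^1}. \tag{A.1}$$
This proves uniqueness.

**Step 2. Strong solutions.** Let $z_0\in\dot H^1$. The estimate
$$\|\phi\,\partial_v\psi\|\le C\|\phi\|_{L^6}|\psi|_1^{1/2}|\psi|_2^{1/2}$$
and the contraction principle give a local solution in $L^2(\dot H^2)\cap H^1(L^2)$. This space embeds in $L^{10}$ in space and time, so we may test with $z^5$. The Burgers term vanishes, and (4.1) yields $\frac d{dt}\|z\|_{L^6}^6\le C\|z\|_{L^6}^6$. Testing with $Lz$ gives
$$\tfrac d{dt}|z|_1^2+|z|_2^2\le C(1+\|z\|_{L^6}^4)|z|_1^2 .$$
Hence the strong solution is global.

**Step 3. Smoothing.** Let $\|z_0\|\le R$. By (4.2), there is $t_1\in(0,\tau/2)$ with $|z(t_1)|_1\le C\|z_0\|$. By Step 2 and uniqueness, $z$ is bounded by $C\|z_0\|$ in $L^2(\dot H^2)\cap H^1(L^2)$ on $(t_1,T+1)$.

The time difference quotients $w$ of $z$ satisfy $\|w'+Lw\|\le q(t)|w|_1$, with $q$ bounded in $L^2(t_1,T)$. Therefore
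$$\tfrac d{dt}\|w\|^2+|w|_1^2\le q^2\|w\|^2,\qquad\tfrac d{dt}|w|_1^2+|w|_2^2\le q^2|w|_1^2 .$$
Multiply these by $t-t_1$ and $(t-t_1)^2$, respectively, and apply Gronwall's inequality. This proves (4.3). Continuous dependence in $L^2$ follows from (A.1), (4.3) and (2.5).

Finally, for $7/4\le\alpha<2$ the map $G:\dot H^\alpha\to L^2$ is locally Lipschitz, by Lemma 2.1. For $z_0\in\dot H^2$, the local theory of semilinear equations [8] gives a solution that is continuous in $\dot H^\alpha$ near $t=0$. By uniqueness it equals $z$, and (4.3) covers positive times. ∎
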